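# Monotone Weighted Mean Difference Statistics for Paired Data with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired biomedical studies often end with some subjects measured under only one condition. Efficient analyses estimate how to weight the complete and incomplete pairs. As a side effect, changing the data in favor of one group can move the conclusion in favor of the other. In this paper, we ask how efficient a procedure can be if this is never allowed to happen. We derive the variance bound and the power envelope over all such monotone procedures. We then construct an estimator, a test and a confidence interval that are monotone at every sample size and asymptotically attain these bounds, without a distributional model or smoothing. For normal data, constant weights in [0, 1] are optimal, and we find their exact worst-case efficiency. The bounds and their attainment extend to any number of conditions.

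## 1 Introduction

Many biomarker studies measure each subject under two conditions, such as before and after surgery, and lose some measurements to missed visits or exhausted tissue. An analysis of such a study is expected to respect the direction of the data. Suppose that a pathologist reviews the slides, raises some scores under the first condition and lowers some under the second. The evidence that the first condition has the larger mean should not become weaker. We call a statistic *monotone* if it is nondecreasing in every observation from group 1 and nonincreasing in every observation from group 2. A one-sided test is monotone if its probability of rejection, as a function of the data, is monotone.

Let $(Y_1,Y_2)$ have distribution $P$, with finite positive variances. Put $D=Y_1-Y_2$ and $\Delta=ED$, and assume $\operatorname{Var}D>0$. We assume that the missingness pattern is independent of the pair (MCAR). Conditionally on the pattern, the data form the three independent random samples in Table 1. Let $n=n_0+n_1+n_2$, and suppose that $n_k/n\to q_k>0$.

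*Table 1: Blocks of observed data*

| Block $k$ | Observed | Size |
|---|---|---|
| 0 | $(Y_1,Y_2)$ | $n_0$ |
| 1 | $Y_1$ only | $n_1$ |
| 2 | $Y_2$ only | $n_2$ |

Mean-based tests for these data include those of Bhoj (1978) [2] and Martínez-Camblor *et al.* (2013) [3]. Permutation tests were developed by Amro and Pauly (2017) [4] and Heß and Schmidt (2026) [5]. Li *et al.* (2021) [1] introduced weighted mean difference (WMD) statistics, which give the complete pairs a weight $w_g\in[0,1]$ in the mean of group $g$. Their test $\mathrm{WMD_o}$ estimates the weights that minimize the variance. Bickel *et al.* (1991) [6] obtained efficient nonlinear estimators when the marginal distributions are known, and Berrett (2024) [7] obtained the semiparametric bound for general incomplete data. The restriction to $[0,1]$ in [1] can cost efficiency, so one may ask what it buys. For fixed weights it is exactly the condition for monotonicity. With estimated weights this guarantee is lost, and Section 3.1 shows that $\mathrm{WMD_o}$ can reverse a significant finding. Monotonicity is a classical requirement for measures of location [8] and for directional tests [9], and Feng *et al.* (2024) [10] found the best efficiency of convex $M$-estimators in regression. We are not aware of an efficiency theory for monotone procedures with incomplete data.

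In this paper, we let the WMD weights depend on the level of the outcome, and show that the smallest resulting variance is the efficiency bound for all monotone procedures. We construct exactly monotone procedures that attain it, and compare it with the variance of $\mathrm{WMD_o}$ and with the semiparametric bound.

## 2 Methods

### 2.1 Monotone weighted mean difference statistics

Let $w_1,w_2:\mathbb R\to[0,1]$ be measurable, and put $u_g(y)=\int_0^y w_g(s)\,ds$. We score a subject in block 0, 1 or 2 by
$$
\xi_0=u_1(Y_1)-u_2(Y_2),\qquad \xi_1=Y_1-u_1(Y_1),\qquad \xi_2=u_2(Y_2)-Y_2. \tag{1}
$$
If block $g\in\{1,2\}$ is empty, we delete it from all sums and fix $w_g\equiv1$. Each score is monotone, and the scores add up to $D$. Thus the sum of block means $\hat\Delta(w)=\sum_k\bar\xi_k$ is monotone and unbiased, with asymptotic variance
$$
\sigma^2(w)=\sum_k \operatorname{Var}(\xi_k)/q_k. \tag{2}
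$$
Constant weights give the estimators of [1]. We write

- $V_{\rm con}$ for the minimum of (2) over constant weights in $[0,1]$, which is the asymptotic variance of $\mathrm{WMD_o}$;
- $V_{\rm mon}$ for its minimum over weight functions, attained at some $w^*$;
- $V_{\rm eff}$ for its infimum over all square-integrable $u_1,u_2$, which is the semiparametric bound [7].

Substituting an estimate of $w^*$ need not preserve monotonicity. We select the weight through maxima and minima instead, because these operations do preserve it. Choose radii $r_n\to\infty$ with $r_n=O(\log n)$. Let $\mathcal E$ be the set of arrays $(e_{ki})$, with one entry per subject, such that
$$
e_{ki}\ge-1,\qquad \sum_i e_{ki}=0\ \text{ for each }k,\qquad \sum_{k,i}e_{ki}^2\le r_n^2.
$$
With $\xi_{ki}$ the score of subject $i$ in block $k$, define
$$
\hat\Delta(w,e)=\sum_k\frac1{n_k}\sum_i(1+e_{ki})\xi_{ki},\qquad
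L=\sup_w\min_{e\in\mathcal E}\hat\Delta(w,e),\qquad
U=\inf_w\max_{e\in\mathcal E}\hat\Delta(w,e). \tag{3}
$$
For $|t|\le r_n$, the proposed statistic is
$$
\tilde\Delta(t)=\frac{r_n-t}{2r_n}\min(L,U)+\frac{r_n+t}{2r_n}\max(L,U).
$$
The inner optimization in (3) follows Duchi and Namkoong (2019) [11]. Taking the midpoint of intersected confidence intervals is also a known device [12]. Here $L$ and $U$ are deliberately conservative bounds, which forces both to select nearly the best weight. Their penalties then cancel at the midpoint. The following theorem is proved in Appendix A.

**Theorem 1.**

*(a) At every sample size, $\tilde\Delta(t)$ is monotone. If each $Y_g$ is replaced by $bY_g+a_g$ with $b>0$, it becomes $b\tilde\Delta(t)+a_1-a_2$.*

*(b) If $E|Y_g|^{2+\delta}<\infty$ for $g=1,2$ and some $\delta>0$, then for each fixed $t$,*
$$
\tilde\Delta(t)=\hat\Delta(w^*)+t\sqrt{V_{\rm mon}/n}+o_p(n^{-1/2}). \tag{4}
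$$

*If (3) is restricted to constant weights, the same statements hold with the optimal constant weight and $V_{\rm con}$.*

We estimate $\Delta$ by $\tilde\Delta(0)$, and reject $\Delta\le0$ when $\tilde\Delta(-z_{1-\alpha})>0$. The confidence interval is $[\tilde\Delta(-z_{1-\alpha/2}),\tilde\Delta(z_{1-\alpha/2})]$. The estimator, the test and both endpoints are monotone. By (4), the test and the interval have the nominal asymptotic levels.

The value $\hat\Delta(w,e)$ depends on $w_g$ only through its averages between consecutive observed values of $Y_g$, and it is affine in each argument. Computing $L$ and $U$ is therefore a finite-dimensional convex problem.

### 2.2 Power and the efficiency bound

We next show that no other monotone procedure does better. The lower bounds use the following condition.

**(P)** $P$ has a strictly positive density with respect to the product of its marginal distributions.

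This holds for nonsingular normal distributions, and for discrete scores with no cell of probability zero. Let $\mathcal G$ be the set of bounded functions $f$ with $Ef=0$. Write $E_{n,f}$ for expectation when the pairs have distribution $(1+f/\sqrt n)P$. Their mean difference is then $\Delta+\dot\Delta(f)/\sqrt n$, where $\dot\Delta(f)=E(fD)$.

**Theorem 2.** *Assume (P).*

*(a) Let $\Delta=0$, and let $\phi_n$ be monotone tests with $\limsup_n E_{n,f}\phi_n\le\alpha$ whenever $f\in\mathcal G$ and $\dot\Delta(f)=0$. For every $f\in\mathcal G$ with $\dot\Delta(f)=h>0$,*
$$
\limsup_n E_{n,f}\phi_n\le\Phi\big(h/\sqrt{V_{\rm mon}}-z_{1-\alpha}\big).
$$

*(b) Every sequence of monotone estimators $T_n$ satisfies*
$$
\sup_{\substack{f\in\mathcal G,\ \dot\Delta(f)=1\\ M>0}}\ \liminf_n\ \sup_{|h|\le M}E_{n,hf}\min\big\{[\sqrt n(T_n-\Delta)-h]^2,\,4M^2\big\}\ge V_{\rm mon}.
$$

*(c) At any fixed sample size, a monotone estimator $T$ that is unbiased for all distributions with finite variances satisfies $n\operatorname{Var}T\ge V_{\rm mon}$, where $q_k=n_k/n$.*

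*Under the moment condition of Theorem 1, the test and estimator of Section 2.1 give equality in (a) and (b). The oracle $\hat\Delta(w^*)$ gives equality in (c).*

The proof is in Appendix B. The competing procedures are not assumed to be regular or asymptotically linear.

### 2.3 Relationships to existing methods

We have $V_{\rm eff}\le V_{\rm mon}\le V_{\rm con}$. The next theorem, proved in Appendix C, describes both gaps.

**Theorem 3.** *Suppose that all three blocks are present.*

*(a) If $E(Y_1\mid Y_2)$ and $E(Y_2\mid Y_1)$ are linear, then $V_{\rm mon}=V_{\rm con}$. The converse holds if the optimal constant weight lies in $(0,1)^2$.*

*(b) Suppose that, given $Y_1=y$, the variable $Y_2$ is stochastically nondecreasing in $y$ and $Y_2-y$ is stochastically nonincreasing in $y$. Suppose the same with the groups exchanged. Then $V_{\rm mon}=V_{\rm eff}$.*

*(c) Over nonsingular bivariate normal distributions,*
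$$
\inf V_{\rm eff}/V_{\rm mon}=q_0+\min(q_1,q_2).
$$

*(d) Over all distributions satisfying (P), $\inf V_{\rm eff}/V_{\rm mon}=\inf V_{\rm mon}/V_{\rm con}=q_0$.*

Part (a) covers normal and binary outcomes. For these, the restricted weights of [1] give the best variance available to any monotone procedure, even when they lie on the boundary of the square. Part (c) gives the exact worst-case cost of that restriction for normal data. For example, if each outcome is missing independently with probability one half, the efficiency is at least $2/3$.

Part (b) covers $Y_g=Z+\varepsilon_g$ with independent $Z,\varepsilon_1,\varepsilon_2$ having positive log-concave densities. Indeed, $Z$ and $\varepsilon_g$ are then both stochastically nondecreasing given their sum [15]. In these models $\tilde\Delta(0)$ is semiparametrically efficient.

The bound also shows when discarding incomplete pairs is optimal. Suppose that block 2 is empty. The derivative of (2) at $w_1\equiv1$ in a direction $-v$, with $v\ge0$, is
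$$
-\frac{2}{q_0}\int v(s)\operatorname{Cov}(D,1\{Y_1>s\})\,ds.
$$
By convexity, the complete-pair mean has variance $V_{\rm mon}$ exactly when $\operatorname{Cov}(D,1\{Y_1>s\})\le0$ for every $s$.

### 2.4 More than two conditions

Consider $d$ conditions and a contrast $\Delta=\sum_jc_jEY_j$ with all $c_j\neq0$. Put $X_j=c_jY_j$ and $D=\sum_jX_j$. Block $k=0,\dots,K$ records the coordinates in a set $S_k$, and $S_0$ contains all coordinates. Monotone now means nondecreasing in every observed $X_j$.

Let $\mathcal X$ be the set of families $\xi=(\xi_0,\dots,\xi_K)$ such that each $\xi_k$ is a nondecreasing function of $x_{S_k}$ vanishing at the origin, and
$$
\sum_k\xi_k(x_{S_k})=\sum_jx_j\qquad\text{for all }x\in\mathbb R^d.
$$
Define $\sigma^2(\xi)$ by (2), and let $V_{\rm mon}$ be its minimum over $\mathcal X$, attained at $\xi^*$. For $X=(Y_1,-Y_2)$, the set $\mathcal X$ consists exactly of the scores (1).

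**Theorem 4.**

*(a) Under (P), the bounds of Theorem 2 hold with this $V_{\rm mon}$.*

*(b) Fix a sequence that is dense in $\mathcal X$ under locally uniform convergence. Let (3) range over the convex hull of its first $\lceil r_n^{1/2}\rceil$ terms. Then $\tilde\Delta(t)$ is monotone. If all coordinates have $2+\delta$ moments, it satisfies (4) with $\xi^*$ in place of $w^*$, and so attains the asymptotic bounds.*

*(c) For nonsingular normal data, the minimum is attained by linear scores. These give each condition constant, nonnegative block weights that sum to one.*

## 3 Examples

### 3.1 A reversal with intensity scores

We constructed a data set on the 0 to 3 scale used in [1]. It has 19 complete pairs, 35 unpaired values $Y_1=0$ and 35 unpaired values $Y_2=3$. In a revised version, four values of $Y_1$ are raised from 1 to 3 and four values of $Y_2$ are lowered from 2 to 0. All eight changes favor group 1.

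The two groups have equal sample variances in each version, so both estimated optimal weights equal $19/(54-35\hat\rho)$. Table 2 gives the results, using the plug-in standard error of [1].

*Table 2: Reversal of the optimal WMD test*

| Data | Pairs (1,0) | Pairs (3,2) | Pairs (3,0) | $\hat\rho$ | Weight | Estimate | Test statistic |
|---|---|---|---|---|---|---|---|
| Original | 9 | 9 | 1 | 9/10 | 0.844 | 0.467 | 4.28 |
| Revised | 5 | 5 | 9 | 5/14 | 0.458 | −0.735 | −3.20 |

The revision weakens the correlation and moves weight to the unpaired values. A significant result for group 1 becomes a significant result for group 2. These data are extreme, but they show that restricting estimated weights to $[0,1]$ gives no guarantee. By Theorem 1, the revision cannot lower our estimate or either confidence limit.

### 3.2 Two extreme distributions

In the first example, monotonicity removes almost all the value of the incomplete pairs. Let $J$ be uniform on $\{1,\dots,m\}$ with $m$ even, and put $Y_2=J$ and $Y_1=J+(-1)^J/4$. Each outcome determines $D$, so the unrestricted scores $\xi_k=q_kD$ give $V_{\rm eff}\le\operatorname{Var}D$.

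A nondecreasing or nonincreasing function $a$ of $J$ satisfies
$$
|\operatorname{Cov}\{a(J),(-1)^J\}|\le\frac{|a(m)-a(1)|}{m},\qquad \operatorname{Var}a(J)\ge\frac{\{a(m)-a(1)\}^2}{2m}.
$$
Its correlation with $D$ is thus at most $\sqrt{2/m}$ in absolute value. Apply this to $\xi_1$ and $\xi_2$, and use $\operatorname{Var}\xi_0\ge\operatorname{Var}D-2\operatorname{Cov}(D,\xi_1+\xi_2)$. Minimizing over their standard deviations gives
$$
V_{\rm mon}\ge\frac{\operatorname{Var}D}{q_0}\Big(1-\frac{2}{mq_0}\Big).
$$

In the second example, weight functions recover the full value of the incomplete pairs and constant weights recover almost none. Let $S$ be a fair random sign. Independently of $S$, take $(Y_1,Y_2)=S(q_1,-q_2)$ with probability $1-\eta$, and $(Y_1,Y_2)=S(1/\eta,1/\eta)$ otherwise.

Set $w_g=q_0$ on $[-q_g,q_g]$ and $w_g=1$ elsewhere. The scores are bounded uniformly in $\eta$, and equal $q_kD$ with probability $1-\eta$. Hence $\sigma^2(w)\to(q_1+q_2)^2$ as $\eta\to0$. Since $\operatorname{Var}Y_g\ge1/\eta$, optimal constant weights must tend to 1. It follows that $V_{\rm con}\to(q_1+q_2)^2/q_0$.

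## 4 Discussion

We have determined the efficiency available to monotone procedures for partially paired data, and have attained it with estimates and confidence limits that are monotone at every sample size.

Monotonicity has two further consequences. Together with equivariance, it implies that recording errors of size at most $\eta$ change the estimate and each limit in Theorem 1 by at most $2\eta$. Also, a monotone test keeps its level when the blocks are stochastically less favorable to group 1 than under some MCAR null distribution. This second property is the source of the lower bound.

Our statements on level and efficiency are asymptotic, apart from Theorem 2(c). We have not studied small-sample coverage or the best choice of $r_n$. The construction for more than two conditions proves attainability, but it uses a dense sequence and need not be equivariant.

## Appendix A. Proofs of Theorems 1 and 4(b)

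We use the notation of Section 2.4. The increments of the scores between ordered points are nonnegative and add up to the increment of $\sum_jx_j$. Hence each $\xi_k$ is Lipschitz, uniformly over $\mathcal X$, and $|\xi_k|\le\sum_j|x_j|$. The set $\mathcal X$ is therefore convex and compact under locally uniform convergence. By dominated convergence, $\sigma^2$ is continuous on it and has a minimizer $\xi^*$. Convexity and the Cauchy–Schwarz inequality give, for $\xi\in\mathcal X$,
$$
\sigma^2(\xi-\xi^*)\le\sigma^2(\xi)-V_{\rm mon},\qquad \sigma^2(\xi)\ge\operatorname{Var}D>0. \tag{5}
$$
The second inequality holds for all square-integrable scores that sum to $D$.

For fixed scores and $e$, the statistic $\hat\Delta(w,e)$ is monotone because $1+e_{ki}\ge0$. The index sets in (3) do not depend on the data. Suprema, infima and convex combinations preserve monotonicity, so $\tilde\Delta(t)$ is monotone. For equivariance, replace $w_g(s)$ by $w_g((s-a_g)/b)$. This multiplies the scores by $b$ and adds block constants whose sum is $a_1-a_2$.

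To prove (4), let $\mathcal X_n$ be the class used in (3), and put
$$
G_n(\xi)=\sqrt n\sum_k(\bar\xi_k-E\xi_k),\qquad
\hat\sigma^2(\xi)=\sum_k\frac n{n_k^2}\sum_i(\xi_{ki}-\bar\xi_k)^2.
$$
Let $\hat s=\min_{\mathcal X_n}\hat\sigma$, let $B_n=\sup_{\mathcal X_n}|G_n|$, and let
$$
\mathcal N_n=\{\xi\in\mathcal X_n:\hat\sigma(\xi)\le\hat s+2B_n/r_n\}.
$$
We show below that
$$
\hat s^2\to_pV_{\rm mon},\qquad \sup_{\xi\in\mathcal N_n}|G_n(\xi)-G_n(\xi^*)|\to_p0. \tag{6}
$$

Assume (6). By Cauchy–Schwarz, $e\in\mathcal E$ changes the sum of block means by at most $r_n\hat\sigma(\xi)/\sqrt n$. Equality holds for
$$
e_{ki}=\pm r_n\sqrt n\,\frac{\xi_{ki}-\bar\xi_k}{n_k\hat\sigma(\xi)}.
$$
The largest absolute observation is $O_p(n^{1/(2+\delta)})$, so these entries are $o_p(1)$ uniformly in $k$, $i$ and $\xi$. With probability tending to one, all these arrays belong to $\mathcal E$. On that event,
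$$
\sqrt n(L-\Delta)=\sup_{\mathcal X_n}\{G_n-r_n\hat\sigma\},\qquad
\sqrt n(U-\Delta)=\inf_{\mathcal X_n}\{G_n+r_n\hat\sigma\}.
$$

In both problems, a point outside $\mathcal N_n$ does worse than a minimizer of $\hat\sigma$. The first expression therefore lies between $\inf_{\mathcal N_n}G_n-r_n\hat s$ and $\sup_{\mathcal N_n}G_n-r_n\hat s$, and similarly for the second. By (6),
$$
\sqrt n(L-\Delta)=G_n(\xi^*)-r_n\hat s+o_p(1),\qquad
\sqrt n(U-\Delta)=G_n(\xi^*)+r_n\hat s+o_p(1).
$$
Thus $L<U$ with probability tending to one, and taking the convex combination gives (4). It remains to prove (6).

**Situation 1: Two conditions, with $\mathcal X_n=\mathcal X$.** The class is compact, the scores are continuous in $\xi$, and they have a square-integrable envelope. The uniform law of large numbers gives $\sup_{\mathcal X}|\hat\sigma^2-\sigma^2|\to_p0$, which proves the first part of (6).

Giné and Zinn [16] showed that the 1-Lipschitz functions vanishing at zero form a Donsker class for the law of $Y$ if $\sum_{j\ge1}\Pr(|Y|>j)^{1/2}<\infty$. Our moment assumption implies this condition. Since $G_n$ is a finite sum of empirical processes indexed by such functions, $B_n=O_p(1)$.

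Now (5) gives $\sup_{\mathcal N_n}\sigma(\xi-\xi^*)\to_p0$. In particular, $\operatorname{Var}\{(u_g-u_g^*)(Y_g)\}\to_p0$ uniformly on $\mathcal N_n$. Asymptotic equicontinuity proves the second part of (6). The same argument applies to the compact convex subclass of constant weights.

**Situation 2: The convex hull of $J=\lceil r_n^{1/2}\rceil$ families.** Define $\sigma_n$ by (2) with $n_k/n$ in place of $q_k$, so that $EG_n(\xi)^2=\sigma_n^2(\xi)$. Let $\xi^n$ minimize $\sigma_n$ on $\mathcal X_n$. Density gives $\sigma^2(\xi^n)\to V_{\rm mon}$. By (5), $G_n(\xi^n)-G_n(\xi^*)\to_p0$.

Expanding in a $\sigma_n$-orthonormal basis gives $|G_n(\xi)|\le Z_n\sigma_n(\xi)$ on the linear span of $\mathcal X_n$, with $EZ_n^2\le J$. Hence $B_n=O_p(J^{1/2})$.

For independent centered variables and $1\le p\le2$, we have $E|\sum W_i|^p\le2\sum E|W_i|^p$ [17]. Take $p=\min(2,1+\delta/2)$ and $a=1-1/p$. Each empirical covariance between two generating families then has $L_1$ error $O(n^{-a})$, uniformly over the families. Consequently,
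$$
\sup_{\mathcal X_n}|\hat\sigma^2-\sigma_n^2|=O_p(J^2n^{-a}),
$$
which proves the first part of (6). Uniformly on $\mathcal N_n$, convexity gives
$$
\sigma_n^2(\xi-\xi^n)\le\sigma_n^2(\xi)-\sigma_n^2(\xi^n)=O_p(J^2n^{-a}+J^{1/2}/r_n).
$$
Therefore $G_n(\xi-\xi^n)^2=O_p(J^3n^{-a}+J^{3/2}/r_n)=o_p(1)$ uniformly on $\mathcal N_n$. This completes the proof of (6). $\square$

## Appendix B. Proofs of Theorems 2 and 4(a)

The argument adds order-preserving directions to the usual least favorable submodel [13, Chapter 25]. Let $P_k$ be the law of block $k$, and put $f_k=E(f\mid X_{S_k})$. Let $\mathcal K$ be the convex cone of families $\kappa=(\kappa_k)$ of bounded functions such that
$$
\int a\,\kappa_k\,dP_k\ge0\qquad\text{for every }k\text{ and every bounded nondecreasing Borel function }a.
$$
Taking $a=\pm1$ shows that each $\kappa_k$ has mean zero. Given $\epsilon>0$, Lemma 1 below supplies $f\in\mathcal G$ and $\kappa\in\mathcal K$ with
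$$
\dot\Delta(f)=1,\qquad I:=\sum_kq_kE(f_k+\kappa_k)^2\le1/V_{\rm mon}+\epsilon. \tag{7}
$$

**Tests.** Let the alternative have direction $f^1$ with $\dot\Delta(f^1)=h>0$. Then $f^0=f^1-hf$ is a null direction. Let $R_n$ be the law under which observations are independent and those in block $k$ have $P_k$-density $1+(f_k^0-h\kappa_k)/\sqrt n$.

Changing the law of one observation at a time and using monotonicity gives
$$
E_{R_n}\phi_n\le E_{n,f^0}\phi_n\le\alpha+o(1).
$$
The score of the alternative in block $k$ differs from that of $R_n$ by $h(f_k+\kappa_k)$. All scores are bounded, so under $R_n$ the log likelihood ratio converges to $N(-h^2I/2,h^2I)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(h\sqrt I-z_{1-\alpha})$. Letting $\epsilon\to0$ proves (a).

**Estimators.** We modify the proof of the van Trees inequality [14]. Consider $P_\theta=(1+\theta f)P$ for $|\theta|\le M/\sqrt n$, whose target is $\Delta+\theta$. Let $T$ be $T_n$ clipped to $\Delta\pm M/\sqrt n$. It remains monotone, and $n(T-\Delta-\theta)^2$ is at most the truncated loss in (b). Put $m(\theta)=E_\theta T$ and
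$$
W_\theta=\sum_{k,i}\frac{f_k(X_{ki})+\kappa_k(X_{ki})}{1+\theta f_k(X_{ki})}.
$$
The terms involving $f_k$ form the ordinary score. Each term involving $\kappa_k$ has nonnegative expected product with $T$, as is seen by conditioning on the other observations. Thus, uniformly in $\theta$,
$$
E_\theta W_\theta=0,\qquad E_\theta(TW_\theta)\ge m'(\theta),\qquad E_\theta W_\theta^2=n\{I+o(1)\}.
$$

Use the prior density $\lambda(\theta)=(\sqrt n/M)\cos^2\{\pi\sqrt n\,\theta/(2M)\}$, whose information is $\pi^2n/M^2$. Integration by parts gives
$$
\int E_\theta\{(T-\Delta-\theta)(W_\theta+\lambda'/\lambda)\}\lambda\,d\theta
\ge\int\{m'\lambda+(m-\Delta-\theta)\lambda'\}\,d\theta=1.
$$
By Cauchy–Schwarz, $n$ times the Bayes risk is at least $\{I+\pi^2/M^2+o(1)\}^{-1}$. Letting $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$ proves (b).

For (c), take $q_k=n_k/n$ and suppose that $\operatorname{Var}T<\infty$. By truncation, the inequality defining $\mathcal K$ extends to integrable monotone functions. Unbiasedness then gives $E(TW_0)\ge m'(0)=1$, and hence $n\operatorname{Var}T\ge1/I$. Again let $\epsilon\to0$.

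**Attainment.** Under a local direction $f$, contiguity preserves (4). Since $\sum_kE(\xi_k^*f_k)=\dot\Delta(f)$, Le Cam's third lemma gives $G_n(\xi^*)\to N(\dot\Delta(f),V_{\rm mon})$ in distribution. The same reasoning applies along directions $h_nf$ with $h_n\to h$. This gives the stated level and equality in (a) and (b). Equality in (c) follows from (2). $\square$

**Lemma 1.** *Under (P), for every $\epsilon>0$ there exist $f\in\mathcal G$ and $\kappa\in\mathcal K$ satisfying (7).*

*Proof.* Equip families of centered square-integrable functions with the inner product $\langle s,s'\rangle=\sum_kq_kE(s_ks_k')$. The set
$$
\mathcal C=\{(f_k+\kappa_k)_k:f\in\mathcal G,\ \dot\Delta(f)=1,\ \kappa\in\mathcal K\}
$$
is nonempty and convex. Let $s$ be the point of least norm in its closure. We must show that $\|s\|^2\le1/V_{\rm mon}$, and may assume $s\ne0$.

Put $\psi_k=q_ks_k/\|s\|^2$. The projection inequality gives $\sum_kE\{\psi_k(f_k+\kappa_k)\}\ge1$ throughout $\mathcal C$. Since $\mathcal K$ is a cone, $E(\psi_k\kappa_k)\ge0$ for each $k$ and each $\kappa\in\mathcal K$.

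Taking $\kappa=0$ shows that the linear functional $f\mapsto E(f\sum_k\psi_k)$ is at least 1 on the hyperplane $\dot\Delta(f)=1$. It must therefore equal $c\dot\Delta$ for some $c\ge1$. Hence $\sum_k\psi_k=c(D-\Delta)$ almost surely.

Apply Lemma 2 to the functions $\psi_k/c$, after adding $\Delta$ to the one with $k=0$. This gives
$$
V_{\rm mon}\le\sum_k\frac{\operatorname{Var}\psi_k}{c^2q_k}=\frac1{c^2\|s\|^2}\le\frac1{\|s\|^2}.\qquad\square
$$

**Lemma 2.** *Assume (P). Let $\psi_k\in L_2(P_k)$ satisfy $\sum_k\psi_k=D$ almost surely, and $E(\psi_k\kappa_k)\ge0$ for all $k$ and $\kappa\in\mathcal K$. Then there is $\xi\in\mathcal X$ such that each $\xi_k-\psi_k$ is almost surely constant.*

*Proof.* Let $F$ be the product of the marginal laws, and let $X,X'$ be independent with law $F$. The law of their coordinatewise minimum $X^-$ has $F$-density at most $2^d$. Let $\ell_k$ be the density of the $S_k$-marginal of $F$ with respect to $P_k$. For $b>0$, consider the event
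$$
A=\{\psi_k(X^-)>\psi_k(X),\ \ell_k(X)\le b,\ \ell_k(X^-)\le b\}.
$$
The functional $a\mapsto E[1_A\{a(X)-a(X^-)\}]$ has the form $\int a\kappa_k\,dP_k$ with $|\kappa_k|\le2^db$. It is nonnegative on nondecreasing functions, so it is nonnegative at $\psi_k$ by hypothesis. This forces $\Pr(A)=0$.

Letting $b\to\infty$ gives $\psi_k(X^-)\le\psi_k(X)$ almost surely, and likewise $\psi_k(X^-)\le\psi_k(X')$. The nonnegative differences $\psi_k(X)-\psi_k(X^-)$ sum to $\sum_j(X_j-X_j')_+$. Consequently,
$$
\psi_k(X)-\psi_k(X')\le\sum_j(X_j-X_j')_+\quad\text{almost surely}. \tag{8}
$$

Inequality (8) is a closed condition, so it holds for any two points in the support of the law of $(X,\psi_0(X),\dots,\psi_K(X))$. That support is therefore the graph of a Lipschitz, nondecreasing map on $\Gamma=\prod_j\Gamma_j$, where $\Gamma_j$ is the support of $X_j$. This map agrees with $\psi$ almost everywhere under $F$, and hence under $P$. By continuity, its components sum to $\sum_jx_j$ on $\Gamma$, and its $k$th component depends only on $x_{S_k}$.

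Interpolate linearly across the gaps of each $\Gamma_j$, one coordinate at a time. This preserves monotonicity, the sum and the dependence on $x_{S_k}$. To extend to $\mathbb R^d$, evaluate all components at the coordinatewise projection $\tau(x)$ onto the convex hull of $\Gamma$. Then add the nondecreasing function $\sum_j\{x_j-\tau_j(x_j)\}$ to component 0. Subtracting the values at the origin gives a member of $\mathcal X$. $\square$

## Appendix C. Proofs of Theorems 3 and 4(c)

Put $s_g=q_0/(q_0+q_g)$. For fixed $u_2$, completing the square shows that the unrestricted minimizer of (2) in $u_1$ is, up to a constant,
$$
b_1(y)=s_1y+(1-s_1)E\{u_2(Y_2)\mid Y_1=y\}. \tag{9}
$$
There is a symmetric formula for $u_2$.

**Part (a).** Write the least squares decomposition $u_g(Y_g)=a_g+\beta_gY_g+R_g$. Both $u_g(y)$ and $y-u_g(y)$ are nondecreasing, so $\beta_g\in[0,1]$. If the regressions are linear, each $R_g$ is uncorrelated with both outcomes. Then
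$$
\sigma^2(w)=\sigma^2(\beta)+\frac{\operatorname{Var}(R_1-R_2)}{q_0}+\frac{\operatorname{Var}R_1}{q_1}+\frac{\operatorname{Var}R_2}{q_2}\ge V_{\rm con}.
$$
The same decomposition shows that $V_{\rm eff}$ is the minimum over unrestricted constant weights.

Conversely, suppose that a constant weight in $(0,1)^2$ is optimal among weight functions. It can be perturbed in any bounded direction, with either sign. Thus $w_1Y_1-b_1(Y_1)$ is uncorrelated with every Lipschitz function of $Y_1$, and is constant. Since $w_2>0$, (9) shows that $E(Y_2\mid Y_1)$ is linear. The other regression is treated in the same way.

**Part (b).** For $y<y'$, the quantile coupling of the two conditional laws of $Y_2$ has increments in $[0,y'-y]$. Hence (9), evaluated at $u_2^*$, is nondecreasing and 1-Lipschitz. It is then a permitted choice, and must equal $u_1^*$ almost surely up to a constant. The same holds for $u_2^*$. The pair is a stationary point of the unrestricted convex quadratic problem, and so minimizes it.

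**Part (c).** By (a), only constant weights need be considered. Let $\sigma_1,\sigma_2$ be the standard deviations and $\rho$ the correlation. With $x=w_1\sigma_1$ and $y=w_2\sigma_2$, the variance is
$$
Q(x,y)=\frac{x^2+y^2-2\rho xy}{q_0}+\frac{(\sigma_1-x)^2}{q_1}+\frac{(\sigma_2-y)^2}{q_2}.
$$
Its unrestricted minimizer satisfies
$$
x=s_1\sigma_1+(1-s_1)\rho y,\qquad y=s_2\sigma_2+(1-s_2)\rho x.
$$
If this point lies in $[0,\sigma_1]\times[0,\sigma_2]$, there is no loss. Otherwise, assume by symmetry that $y\notin[0,\sigma_2]$. Let $y'$ be the nearest point of that interval, and put $x'=s_1\sigma_1+(1-s_1)\rho y'$.

We first check that $x'\in[0,\sigma_1]$. This is clear if $y<0$. If $y>\sigma_2$, the second equation gives $\rho x>y$, so $|x|>|\rho y|$. The first equation then forces $0<x<\sigma_1$. Hence $\rho>0$ and $0<x'<x$.

Put $b=|y-y'|/q_2$ and $\gamma=q_2(1-\rho^2)/q_0$. Expanding $Q$ about its minimizer gives
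$$
Q(x',y')-V_{\rm eff}=q_2b^2\Big\{1+\gamma+\frac{q_2\rho^2}{q_0+q_1}\Big\}. \tag{10}
$$
The equations for the minimizer also allow us to define
$$
A=\frac{\sigma_1-x}{q_1}=\frac{x-\rho y}{q_0},\qquad B=\frac{\sigma_2-y}{q_2}=\frac{y-\rho x}{q_0}.
$$
In both cases $|B|\ge b$, $|y|\ge q_2b$, and $B$ and $y$ have opposite signs. The identity $\rho A=(1-\rho^2)y/q_0-B$ therefore gives $|A|\ge b(1+\gamma)$. Since $x^2+y^2-2\rho xy\ge q_0^2B^2$,
$$
V_{\rm eff}\ge(q_0+q_2)B^2+q_1A^2\ge b^2\{q_0+q_2+q_1(1+\gamma)\}=b^2\{(q_0+q_1)(1+\gamma)+q_2\rho^2\}.
$$
Thus (10) is at most $q_2V_{\rm eff}/(q_0+q_1)$. Because $q_0+q_1+q_2=1$, this yields $V_{\rm eff}/V_{\rm mon}\ge q_0+q_1\ge q_0+\min(q_1,q_2)$.

For sharpness, suppose that $q_1\le q_2$. Take $\sigma_1=1$, and let $\sigma_2\to0$ and $\rho\to1$. Then $V_{\rm con}\to1/(q_0+q_1)$, whereas $V_{\rm eff}\le Q(q_0+q_2,q_2)\to1$.

**Part (d).** By (5) and the choice $w_1=w_2=1$,
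$$
\operatorname{Var}D\le V_{\rm eff}\le V_{\rm mon}\le V_{\rm con}\le\operatorname{Var}D/q_0.
$$
Both ratios are therefore at least $q_0$, and the examples in Section 3.2 approach this value. Those examples have finite support. Mixing in an arbitrarily small amount of the product of their marginals ensures (P). The three minima vary continuously under this change, because the terms from blocks 1 and 2 in (2) are unchanged and are positive definite modulo constants. $\square$

**Proof of Theorem 4(c).** By Gaussian integration by parts, the least squares projection of $\xi_k$ on the full vector $X$ has coefficients $E(\partial_j\xi_k)$. These are nonnegative, vanish for $j\notin S_k$, and sum to one over $k$. The projected scores, with intercepts removed, therefore belong to $\mathcal X$. Projection does not increase any of the variances in (2). $\square$
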